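# Strategic Prediction without a Cost Model

Claude

*Autonomous unpublished manuscript*

## Abstract

People adapt to the models that score them, so each model induces its own data distribution. A standard way to learn this *distribution map* is to estimate the agents' cost of adapting, which requires strong assumptions on that cost. We show that this step can be skipped. We let every agent have her own unknown strongly convex cost on $d\ge2$ attributes. The costs are then not identifiable, yet the distribution map can be learned uniformly over a nonparametric class of smooth models. With $m$ deployments and $n$ unpaired samples, the minimax Wasserstein error is of order $m^{-1/r}+n^{-1/(d+r)}$, where $r=d$ if the agents' benefit is known and $r=d+1$ if it is also unknown and heterogeneous. A nonadaptive design attains this rate. For $d\ge3$, the same design finds an $\varepsilon$-optimal model among $N$ candidates from $O(\varepsilon^{-r}\log N)$ samples, and the exponent is optimal. Uniform learning becomes impossible once the curvature of the models can exceed that of the costs.

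## 1 Introduction

Suppose a lender publishes a credit score. Applicants change the attributes that the score rewards, so the score is evaluated on a population that it has altered. Perdomo et al. (2020) call this *performative prediction*. Its central object is the distribution map $f\mapsto Q_f$, which sends a model to the distribution it induces. A learner who knows this map can evaluate any model without deploying it.

There are two established ways to proceed when the map is unknown. One assumes only that the map is Lipschitz and explores the model class (Jagadeesan et al., 2022). In the worst case, the required exploration is exponential in the number of model parameters.

The other derives the map from a *microfoundation*, in which agents maximize a benefit minus a cost. This is efficient, but a wrong microfoundation leaves a bias that more data cannot remove (Lin and Zrnic, 2023). Bracale et al. (2025) therefore estimate the cost from unpaired samples. They observe that finitely many deployments cannot identify a general cost, so they assume that the benefit is known and that all agents share one Bregman divergence as their cost. In particular, two applicants with equal attributes must react identically.

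We ask whether rational behavior is enough without a model of the cost, and we find that it is. When an agent's problem is concave, whether she chooses a point depends only on the model near that point. The response to a new model can therefore be assembled from pieces of the responses to other models. Our contributions are the following.

1. We construct a fixed set of deployments and an explicit estimator of the entire distribution map. The estimator never fits a cost or a benefit.
2. We determine the minimax rate in both deployments and samples, with no logarithmic gap. Not knowing the benefit adds exactly one dimension.
3. We show that performative risk minimization needs a number of deployments that does not grow with the size of the model class, and a number of samples that is logarithmic in it.
4. We establish three limits. Costs cannot be identified, affine deployments cannot identify the map, and our curvature threshold is sharp.

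### 1.1 Related works

Performative optimality has been studied under structural assumptions on the distribution map (Miller et al., 2021) and under Lipschitz continuity alone (Jagadeesan et al., 2022). For $p$ parameters, the worst-case guarantee of the latter work corresponds to about $\varepsilon^{-(p+2)}$ samples. Farina and Perdomo (2026) study how many deployments are needed for stability, a different goal from optimality. Kehrenberg et al. (2026) survey the area.

Strategic classification began with Hardt et al. (2016). Dong et al. (2018) handle unknown, agent-specific costs for linear classifiers, under conditions that make the learner's problem convex. Shao et al. (2023) show that general personalized manipulations can force a sample complexity linear in the size of the class. Vo et al. (2026) evaluate undeployed policies when costs are log-normal multiples of a known function. Our starting point is Bracale et al. (2025), whose rate of convergence concerns a parametric Bregman potential.

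The closest antecedent of our method is in econometrics. For a scalar choice under general heterogeneity, Blomquist et al. (2015) express the choice distribution on a convex budget set through the distributions on its tangent linear budgets. Lemma 1(i) is the same first-order observation. Proposition 3(b) shows that the reduction to linear models fails with two or more attributes. Hausman and Newey (2016) show that cross-sections do not identify heterogeneous demands, and Kitamura and Stoye (2019) bound counterfactuals from finitely many linear budgets. Locally determined operators on convex functions are studied by Knoerr (2023).

Our proofs borrow the sample allocation of multilevel Monte Carlo (Giles, 2008), the counting argument of Kolmogorov and Tikhomirov (1959), and the dyadic bound of Dudley (1969).

## 2 Heterogeneous microfoundations for strategic prediction

Attributes lie in $\mathcal Z=[-\frac12,\frac12]^d$ with $d\ge2$, and labels lie in a finite set $\mathcal Y$. Fix $\lambda>0$ and $L\ge1$. An *agent* has a label $y$, a cost $c$ and a benefit $b$, subject to two conditions.

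- The cost $c:\mathbb R^d\to(-\infty,\infty]$ is proper, lower semicontinuous, $\lambda$-strongly convex, and infinite outside $\mathcal Z$.
- The benefit $b(z,s)$ of having attributes $z$ and score $s$ is concave on $\mathbb R^{d+1}$, has an $L$-Lipschitz gradient, and satisfies $0\le\partial_sb\le1$.

When a model $f:\mathbb R^d\to\mathbb R$ is deployed, she moves to

$$T_f=\arg\max_z\ b(z,f(z))-c(z).$$

A *population* is any probability distribution over agents under which the responses are measurable. We write $Q_f$ for the law of $(T_f,y)$. No density or smoothness is assumed for this law. Costs may include personal $\ell_1$ penalties, convex constraints and immutable coordinates. The Bregman costs of Bracale et al. (2025) are included when their potential is $\lambda$-strongly convex.

We treat two cases together.

- **Known benefit** ($r=d$). Every agent has $b(z,s)=s$, so $f$ is itself the benefit function.
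- **Unknown benefit** ($r=d+1$). The function $b$ is unknown and varies across agents.

For $\kappa\ge0$, the models we wish to evaluate are

$$\mathcal F=\{f\in C^2(\mathbb R^d):\ |f(0)|\le L,\ |\nabla f(0)|\le L,\ -LI\preceq\nabla^2f\preceq\kappa I\}.$$

Except in Proposition 5, we assume $\kappa<\lambda$. Put $\bar\kappa=(\kappa+\lambda)/2$, and call a $C^2$ function *admissible* if $\nabla^2f\preceq\bar\kappa I$.

An *$(m,n)$-procedure* runs for at most $n$ rounds. In each round it chooses an admissible model and observes $(T_f,y)$ for a fresh agent. It may be adaptive and randomized, but it uses at most $m$ distinct models, which we call deployments.

Let $\mathcal G$ be the set of functions $g:\mathcal Z\times\mathcal Y\to[-1,1]$ that are 1-Lipschitz in $z$. We measure errors by $\|\nu\|=\sup_{g\in\mathcal G}\int g\,d\nu$. On probability measures, this distance is equivalent to the 1-Wasserstein distance. We allow signed estimates, since projecting onto probability measures at most doubles the error. Constants $C$, and those implicit in $\asymp$, depend only on $d,\lambda,\kappa,L,|\mathcal Y|$ and may change between occurrences.

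### 2.1 Importance of rationality for downstream tasks

For a loss $\ell$, the performative risk is $\mathrm{PR}(f)=\int\ell(f;z,y)\,dQ_f$. A uniform estimate of the map controls this risk for all bounded Lipschitz losses at once. If $y$ includes group membership, it also controls Lipschitz fairness constraints on the population after it responds. Continuity of the map alone does not make these tasks tractable.

**Example 1 (A Lipschitz map can require exponentially many deployments).** Start from $-|z|^2/4$, and add or omit disjoint bumps of width $C\varepsilon$ and small curvature. For small $\varepsilon$, this gives $N\ge\exp(\varepsilon^{-d}/C)$ models $f_i\in\mathcal F$ whose gradients are at least $4\varepsilon$ apart in the supremum norm on $\mathcal Z$. Let the $i$th candidate map send $f$ to the point mass at

$$(2\varepsilon-\|\nabla f-\nabla f_i\|_\infty)_+\,e_1,$$

and take $\ell=-z_1$. Each map is 1-Lipschitz in $\nabla f$. Any one model moves the population under at most one of these maps, so finding an $\varepsilon$-optimal model takes order $N$ deployments.

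## 3 Learning the population's response

### 3.1 Responses are local

**Lemma 1.** *Let $f,\tilde f$ be admissible. Every agent has a unique response to each, and the following hold.*

*(i) If $f(z)=\tilde f(z)$ and $\nabla f(z)=\nabla\tilde f(z)$, then $T_f=z$ if and only if $T_{\tilde f}=z$.*

*(ii) Suppose that the support of $\tilde f-f$ lies in a union of disjoint open sets $U_k$. Then either $T_f$ and $T_{\tilde f}$ lie in the same $U_k$, or they are equal and lie in none.*

*(iii) $|T_f-T_{\tilde f}|\le C\sup_{\mathcal Z}\{|\nabla f-\nabla\tilde f|+(1+|\nabla f|)\,|f-\tilde f|\}$.*

By (i), the restriction of $Q_f$ to an open cube can be measured by deploying any admissible model that agrees with $f$ there. Simply pasting such measurements would accumulate the errors in the masses of the cubes. Part (ii) avoids this. A modification inside a cube conserves the mass of that cube, so we need only estimate how mass moves within it.

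### 3.2 A finite dictionary of local shapes

Put $t_j=2^{-j}$ and

$$U_{j,k}=t_jk+(-t_j,t_j)^d,\qquad K_j=\{k\in\mathbb Z^d:t_jk\in\mathcal Z\}.$$

Then $\mathcal Z\subset U_{0,0}$. For $j\ge1$, the cube $U_{j,k}$ meets $\mathcal Z$ exactly when $k\in K_j$. A *parity class* is a coset of $2\mathbb Z^d$ in $\mathbb Z^d$. At each level, cubes from one parity class are disjoint.

The next lemma approaches any $f\in\mathcal F$ through local modifications that use only finitely many shapes.

**Lemma 2.** *There are parity classes $\Gamma_1,\dots,\Gamma_S$, a constant $C_*$, and a finite set $\mathcal W$ of smooth periodic admissible functions, all depending only on $d,\lambda,\kappa,L$, with the following property. Each $f\in\mathcal F$ has admissible approximations $f_{j,i}$, for $j\ge0$ and $0\le i\le S$, such that:*

*(a) $f_{0,0}=f_{0,S}$ and $f_{j+1,0}=f_{j,S}$. Moreover, $|f_{j,i}-f|\le Ct_j^2$ and $|\nabla f_{j,i}-\nabla f|\le Ct_j$.*

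*(b) For $j,i\ge1$, the support of $f_{j,i}-f_{j,i-1}$ lies in $\bigcup_{k\in\Gamma_i}U_{j,k}$.*

*(c) For $k\in K_j$ and $z\in U_{j,k}$,*

$$f_{j,i}(z)=\alpha_{j,k}+\theta_{j,k}^\top z+t_j^2\,w_{j,i,k}(z/t_j),\tag{1}$$

*where $w_{j,i,k}\in\mathcal W$, $\theta_{j,k}\in t_j\mathbb Z^d$, and $|\alpha_{j,k}|,|\theta_{j,k}|\le C_*$.*

*(d) For each $j$, the array $(\alpha_{j,k},\theta_{j,k},w_{j,i,k})_{i,k}$ takes at most $\exp(Ct_j^{-d})$ values as $f$ ranges over $\mathcal F$.*

### 3.3 Learning from *ex-post* distributions

We call a function of the form on the right of (1) a *probe*. It is an affine score plus a periodic perturbation. For a signed measure $\nu$, define its centered restriction $\Pi_{j,k}\nu$ by

$$\int g\,d(\Pi_{j,k}\nu)=\int_{U_{j,k}\times\mathcal Y}\{g(z,y)-g(t_jk,y)\}\,d\nu.$$

**Algorithm 1 (Assembling local responses).** The inputs are an integer $J\ge0$ and a number $D\ge1$. Set

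$$\delta=2^{-J},\qquad \eta_j=\delta\,2^{-(J-j)/4},\qquad n_j=\lceil D\,2^{(d-1/2)(J-j)}\rceil.$$

1. For $0\le j\le J$, deploy every probe $q(z)=\alpha+\theta^\top z+t_j^2w(z/t_j)$ with $w\in\mathcal W$, $\theta\in t_j\mathbb Z^d$, $\alpha\in\eta_j\mathbb Z$ and $|\alpha|,|\theta|\le C_*$. Let $\widetilde Q_q$ be the empirical law of $n_j$ responses. If the benefit is known, probes that differ only in $\alpha$ share one deployment and one sample.
2. Given $f\in\mathcal F$, let $q_{j,i,k}$ be the probe in (1) with its intercept rounded toward zero to $\eta_j\mathbb Z$.
3. Return

$$\widehat Q_f=\widetilde Q_{q_{0,0,0}}+\sum_{j=1}^J\sum_{i=1}^S\sum_{k\in\Gamma_i\cap K_j}\Pi_{j,k}\big(\widetilde Q_{q_{j,i,k}}-\widetilde Q_{q_{j,i-1,k}}\big).\tag{2}$$

The data are collected once, before any target model or loss is chosen. No *ex-ante* sample is needed.

## 4 Theoretical analysis

All proofs are in Appendix A.

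**Identifiability.** We first show that the costs cannot be recovered, and that the probes cannot be replaced by affine models.

**Proposition 3.** *Suppose that the benefit is known.*

*(a) There are two populations with no cost function in common, even up to additive constants, that have the same $Q_f$ for every admissible $f$.*

*(b) There are two populations that have the same $Q_f$ for every affine $f$, but different $Q_f$ for a concave quadratic $f\in\mathcal F$.*

**Rate of convergence for the distribution map.** Define

$$\mathcal R(m,n)=\inf_{(m,n)\text{-procedures}}\ \sup_{\text{populations}}\ \mathbb E\sup_{f\in\mathcal F}\|\widehat Q_f-Q_f\|.$$

Our main result determines this quantity up to constants.

**Theorem 4.** *Let $d\ge2$ and $0\le\kappa<\lambda$. For all $m,n\ge1$,*

$$\mathcal R(m,n)\asymp m^{-1/r}+n^{-1/(d+r)},$$

*where $r=d$ for a known benefit and $r=d+1$ for an unknown benefit. Algorithm 1 with $D=\delta^{-d}$ attains this rate.*

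The lower bound holds even if the learner sees each agent's identity and is evaluated only on affine models. In the minimax sense, predicting the response to every model in $\mathcal F$ is therefore no harder than predicting the response to affine models. Neither adaptivity nor paired data improves the rate.

The threshold on $\kappa$ cannot be raised.

**Proposition 5.** *Let $\kappa>\lambda$, and let agents break ties lexicographically. Then $\mathcal R(m,n)\ge1/16$ for all $m,n$, even if the benefit is known and every continuous model may be deployed.*

**Impact on performative risk minimization.** Suppose that $\ell(f;\cdot)\in\mathcal G$ for every $f$, and put $\widehat{\mathrm{PR}}(f)=\int\ell(f;\cdot)\,d\widehat Q_f$. By Theorem 4, an approximate minimizer of $\widehat{\mathrm{PR}}$ over all of $\mathcal F$ has expected excess risk at most $\varepsilon$ after $C\varepsilon^{-r}$ deployments and $C\varepsilon^{-d-r}$ samples. No convexity of the risk is needed. Smaller classes need fewer samples.

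**Theorem 6.** *Let $d\ge3$ and $\varepsilon,\beta\in(0,\frac12)$, and let $\mathcal H\subset\mathcal F$ have $N$ elements. With at most $C\varepsilon^{-r}$ deployments and $C\varepsilon^{-r}\log(N/\beta)$ samples, Algorithm 1 achieves*

$$\max_{f\in\mathcal H}|\widehat{\mathrm{PR}}(f)-\mathrm{PR}(f)|\le\varepsilon/2$$

*with probability at least $1-\beta$. The minimizer of $\widehat{\mathrm{PR}}$ is then $\varepsilon$-optimal in $\mathcal H$. For $d=2$, other choices of $\eta_j,n_j$ give the same result with an extra factor $\log^3(1/\varepsilon)$ in both budgets.*

*Conversely, let $d\ge2$ and $\varepsilon\le1/C$. There are a loss and a class of at most $C\varepsilon^{-r}$ affine models with the following property. Any $(m,n)$-procedure that returns an $\varepsilon$-optimal model with probability at least $\frac12$ for every population has $\min(m,n)\ge\varepsilon^{-r}/C$.*

Consider a class indexed by a bounded subset of $\mathbb R^p$, with both the model (in $C^1(\mathcal Z)$) and the loss Lipschitz in the parameter. By Lemma 1(iii), the risk is then Lipschitz in the parameter. For $d\ge3$, applying Theorem 6 to a net gives $O(p\,\varepsilon^{-r}\log(1/\varepsilon))$ samples, in place of the worst-case $\varepsilon^{-(p+2)}$ of Lipschitz exploration. The exponent now counts attributes and does not depend on the number of parameters.

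## 5 Summary and discussion

The response of a rational population can be predicted even when its microfoundation cannot be identified. Strong concavity of the agents' problems makes the distribution map local, and locality reduces the number of deployments from exponential to polynomial in $1/\varepsilon$. The same deployments suffice when labels respond to the agents' effort (Appendix A.6).

The results have limitations. The constants grow very quickly with $d$, so Algorithm 1 establishes a rate and is not yet a practical design. Its probes are admissible but need not belong to $\mathcal F$. We do not address the computational cost of minimizing $\widehat{\mathrm{PR}}$, the boundary case $\kappa=\lambda$, or whether the factor $\log N$ is needed for optimization. Hard accept/reject rules fall outside our model class.

## Appendix A: Supplementary proofs

We use Bernstein's inequality in two forms (Boucheron et al., 2013, Chapter 2). Let $X$ be a sum of independent centered variables, each bounded by $B$ in absolute value, with $\operatorname{Var}X\le V$. Then

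$$\mathbb P\big(|X|>\sqrt{2Vx}+Bx\big)\le2e^{-x}.$$

The maximum of $N$ such sums, however dependent, has expectation at most $\sqrt{2V\log N}+B\log N$.

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The gradient of $z\mapsto b(z,f(z))$ is

$$v_f(z)=\nabla_zb(z,f(z))+\partial_sb(z,f(z))\nabla f(z).$$

Concavity of $b$, the bounds $0\le\partial_sb\le1$, and admissibility give

$$b(z',f(z'))\le b(z,f(z))+v_f(z)^\top(z'-z)+\tfrac{\bar\kappa}2|z'-z|^2.\tag{3}$$

The agent's objective is therefore $(\lambda-\bar\kappa)$-strongly concave. It has a unique maximizer, characterized by $v_f(z)\in\partial c(z)$. This proves (i).

For (ii), if $T_f$ lies in no $U_k$, then (i) gives $T_{\tilde f}=T_f$. Suppose that $T_f\in U_k$, and put $F=f+(\tilde f-f)1_{U_k}$. Near every point, $F$ agrees with $f$ or with $\tilde f$, so it is admissible. If $T_F\notin U_k$, then (i) gives $T_f=T_F\notin U_k$, a contradiction. Hence $T_F\in U_k$, where $F=\tilde f$, and (i) gives $T_{\tilde f}=T_F$.

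For (iii), write $z=T_f$ and $z'=T_{\tilde f}$. Strong monotonicity of $\partial c$ and (3) give

$$\lambda|z-z'|^2\le(v_f(z)-v_{\tilde f}(z'))^\top(z-z')\le\bar\kappa|z-z'|^2+|v_f(z')-v_{\tilde f}(z')|\,|z-z'|.$$

Finally, $|v_f-v_{\tilde f}|\le|\nabla f-\nabla\tilde f|+L(1+|\nabla f|)|f-\tilde f|$. ∎

**Proof of Lemma 2.** Put $\mu=(\bar\kappa-\kappa)/3$. We choose three large integers $M,R,H$, in that order.

*Step 1: rounding.* Take $M$ even and put $\tau_j=t_j/M$. Let $I_jf$ be the multilinear interpolant of the values $\tau_j^2\lfloor f/\tau_j^2\rfloor$ on the grid $\tau_j\mathbb Z^d$. Since $\nabla^2f$ is bounded, $|I_jf-f|\le C\tau_j^2$ with $C$ independent of $M$.

Let $\rho$ be a smooth even probability density supported in the unit ball. Put $\rho_t=t^{-d}\rho(\cdot/t)$ and $f_j=\rho_{t_j}*I_jf$. Then

$$\nabla^2f_j=\rho_{t_j}*\nabla^2f+(\nabla^2\rho_{t_j})*(I_jf-f),$$

and the last term has norm at most $C/M^2$. For large $M$, it follows that

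$$|f_j-f|\le Ct_j^2,\qquad|\nabla f_j-\nabla f|\le Ct_j,\qquad-CI\preceq\nabla^2f_j\preceq(\kappa+\mu)I.\tag{4}$$

*Step 2: local modifications.* Choose a smooth $\chi\ge0$, compactly supported in $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\chi(u-k)=1$. Put $S=2^dR$, let $\Gamma_1,\dots,\Gamma_S$ run cyclically through the parity classes, and define

$$\omega_i(u)=\frac1R\sum_{i'\le i}\sum_{k\in\Gamma_{i'}}\chi(u-k).$$

Then $0=\omega_0\le\omega_i\le\omega_S=1$. Each complete cycle adds a constant, so the first two derivatives of $\omega_i$ are bounded by $C/R$.

Set $f_{0,i}=f_0$ and, for $j\ge1$,

$$f_{j,i}(z)=f_{j-1}(z)+\omega_i(z/t_j)\{f_j(z)-f_{j-1}(z)\}.$$

By (4), the Hessian of $f_{j,i}$ is within $C/R$ of a convex combination of $\nabla^2f_{j-1}$ and $\nabla^2f_j$. For large $R$, we have $-CI\preceq\nabla^2f_{j,i}\preceq(\kappa+2\mu)I$. This gives admissibility, (a) and (b).

*Step 3: finitely many shapes.* For $k\in K_j$, choose $A_{j,k}(z)=\alpha_{j,k}+\theta_{j,k}^\top z$ with $\theta_{j,k}\in t_j\mathbb Z^d$ and $\alpha_{j,k}\in t_j^2\mathbb Z$, such that

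$$|\theta_{j,k}-\nabla f(t_jk)|\le\sqrt d\,t_j,\qquad|A_{j,k}(t_jk)-f(t_jk)|\le t_j^2.$$

These coefficients are bounded by a constant $C_*$.

Let $j'\in\{j-1,j\}$ with $j'\ge0$. Because $M$ is even, $t_j$ is a multiple of $\tau_{j'}$. Hence $t_jk$ lies on the grid $\tau_{j'}\mathbb Z^d$, and $A_{j,k}$ takes values in $\tau_{j'}^2\mathbb Z$ on that grid. Rounding, interpolation and convolution with $\rho_{t_{j'}}$ therefore all commute with subtracting $A_{j,k}$. Consider

$$p(u)=t_j^{-2}(f_{j,i}-A_{j,k})(t_j(k+u)).$$

Its restriction to $(-1,1)^d$ is determined by $i$, the parity class of $k$, whether $j=0$, and the integers $\lfloor(f-A_{j,k})/\tau_{j'}^2\rfloor$ at the grid points within distance $Ct_j$ of $t_jk$. There are boundedly many such integers, and each is bounded by Taylor's theorem. Thus only finitely many restrictions occur over all $f,j,i,k$.

*Step 4: periodic extension.* For each restriction, fix one function $p$ from Step 3 that has it. Then $\nabla^2p\preceq(\kappa+2\mu)I$. Also $|p(u)|\le C|u|^2$ and $|\nabla p(u)|\le C|u|$ for $|u|\ge1$.

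Let $\zeta_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$. For $H>d$, put $\zeta(u)=\zeta_0(\log|u|/\log H)$. This cutoff equals 1 on $(-1,1)^d$, vanishes for $|u|\ge H$, and satisfies

$$|u|\,|\nabla\zeta|+|u|^2|\nabla^2\zeta|\le C/\log H.$$

For large $H$, we get $\nabla^2(\zeta p)\preceq(\kappa+2\mu+C/\log H)I\preceq\bar\kappa I$.

Let $\mathcal W$ consist of the finitely many functions

$$w(u)=\sum_{k'\in k+3H\mathbb Z^d}(\zeta p)(u-k'),\qquad k\in\mathbb Z^d.$$

The summands have disjoint supports, so $w$ is admissible. It equals $p(u-k)$ on $k+(-1,1)^d$. This proves (c).

*Step 5: counting.* For adjacent $k,k'$, the function $A_{j,k}-A_{j,k'}$ has a slope in $t_j\mathbb Z^d$ of size at most $Ct_j$. Its value at $t_jk$ lies in $t_j^2\mathbb Z$ and has size at most $Ct_j^2$. Each affine function thus leaves at most $C$ choices for a neighbor. There are at most $Ct_j^{-d-2}$ choices for the first one, and $|\mathcal W|^{S+1}$ choices of shapes per cube. Since $K_j$ is a box with at most $Ct_j^{-d}$ points, (d) follows. ∎

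### A.2 A hard family and the proof of Proposition 3

Put $\Lambda=\lambda+\frac14$. If $r=d$, let $\psi(s)=s$ and $\bar z=z$. If $r=d+1$, let $\psi'(s)=\frac12-\frac14\tanh s$ and $\bar z=(z,s)$. An *unperturbed* agent of type $x$ has utility $\psi(s)-\frac\Lambda2|z-x|^2$. All agents in this subsection have the same label. For $0<h\le1$, let

$$\mathcal X=\{x\in h\mathbb Z^d:|x|\le\tfrac18\},\qquad\mathcal V=\{v\in h\mathbb Z^r:|v|\le\tfrac1{32}\}.$$

Then $|\mathcal X|\asymp h^{-d}$ and $|\mathcal V|\asymp h^{-r}$. Read $v$ as $\theta$ (with $\alpha=0$) or as $(\theta,\alpha)$, and put $A_v(z)=\alpha+\theta^\top z\in\mathcal F$.

The unperturbed response $z_{x,v}$ to $A_v$ solves

$$\Lambda(z-x)=\psi'(s)\theta,\qquad s=\alpha+\theta^\top z,$$

because the unconstrained maximizer has $|z|\le\frac14$. For fixed $x$, these equations express $v$ as a $C$-Lipschitz function of $\bar z_{x,v}$. For fixed $v$, they express $x$ as a $C$-Lipschitz function of $z_{x,v}$. We can therefore choose $\varrho=h/C\le\frac18$ so that

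$$|\bar z_{x,v}-\bar z_{x,v'}|\ge3\varrho\quad(v\ne v'),\qquad|z_{x,v}-z_{x',v}|\ge3\varrho\quad(x\ne x').\tag{5}$$

Let $\phi$ be smooth and compactly supported in the open unit ball of $\mathbb R^r$, with $\nabla\phi(0)=e_1$. For $\sigma\in\{0,1\}^{\mathcal X\times\mathcal V}$, add to the utility of type $x$ the bumps

$$\gamma\varrho^2\sum_{v\in\mathcal V}\sigma_{x,v}\,\phi\big((\bar z-\bar z_{x,v})/\varrho\big).$$

For a small constant $\gamma>0$, these are valid agents.

- If $r=d$, absorb the bumps into the cost. It remains $\lambda$-strongly convex.
- If $r=d+1$, take $c=\frac\lambda2|z-x|^2$ on $\mathcal Z$ and put the remaining terms into $b$. The function $\psi(s)-\frac18|z-x|^2$ is uniformly strongly concave on the supports of the bumps. Its Hessian has norm at most $\frac14$, and $\frac14\le\psi'\le\frac34$. All conditions on $b$ therefore survive the perturbation.

**Lemma 7.** *(a) For every admissible $f$ and type $x$, there is an index $v$, independent of $\sigma$, such that the response depends on $\sigma$ only through $\sigma_{x,v}$.*

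*(b) The response to $A_v$ is $z_{x,v}$ if $\sigma_{x,v}=0$. Otherwise it is a point $z'_{x,v}$ with $h/C\le|z'_{x,v}-z_{x,v}|<\varrho$.*

**Proof.** Substitute $s=f(z)$. The bumps are supported in the disjoint open sets $O_v=\{z:|\bar z-\bar z_{x,v}|<\varrho\}$. If the unperturbed response lies in none of them, it satisfies the first-order condition for every $\sigma$.

Suppose that it lies in $O_v$, and let $\sigma'$ retain only the entry $\sigma_{x,v}$. The response under $\sigma'$ lies in $O_v$, since otherwise it would be a second solution of the unperturbed first-order condition. On $O_v$, the utilities under $\sigma$ and $\sigma'$ agree, so their responses agree. This proves (a).

For $f=A_v$, the relevant index is $v$, which gives all of (b) except the lower bound. If $\sigma_{x,v}=1$, the gradient of the objective is $\gamma\varrho e_1$ at $z_{x,v}$ and vanishes at the interior point $z'_{x,v}$. This gradient is $C$-Lipschitz, so the lower bound follows. ∎

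**Proof of Proposition 3.** (a) Take $r=d$, one type and two bumps. Compare the uniform mixture of the bit patterns $00,11$ with that of $01,10$. Each bit has the same law in both populations, so Lemma 7(a) gives the claim.

(b) Let $G(v)=\cos v_1+\cos v_2+\cos(v_1+v_2)$, and let $\Phi$ be uniform on $[0,2\pi]^2$. Choose a smooth compactly supported $\xi:\mathbb R^d\to\mathbb R^2$ with $\xi(\theta)=(\theta_1,\theta_2)$ near zero. With $\gamma_0=\min\{\frac14,\frac1{2\lambda}\}$, define the random functions

$$u^\pm(\theta)=\gamma_0\sqrt{1+|\theta|^2}\ \pm\ \gamma_1G(\xi(\theta)+\Phi).$$

For small $\gamma_1>0$, they are convex and $\frac12$-Lipschitz, with Hessians at most $I/\lambda$. Their convex conjugates are thus valid costs, and they define two populations. The response to $f$ solves $z=\nabla u^\pm(\nabla f(z))$.

Since $G$ is even and periodic, $\nabla G(\xi(\theta)+\Phi)$ has a symmetric law. Hence $\nabla u^+(\theta)$ and $\nabla u^-(\theta)$ have the same law for every $\theta$. The populations therefore agree on all affine models.

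Now take $f=-tz_2^2/2$ for small $t\ge0$. By the implicit function theorem, the response $z(t)$ is smooth in $(t,\Phi)$, with

$$z_i(0)=\pm\gamma_1\partial_iG(\Phi)\quad(i=1,2),\qquad\dot z_1(0)=\mp\gamma_1z_2(0)\,\partial_{12}G(\Phi).$$

Direct integration gives

$$\mathbb E[\partial_1G\,\partial_2G\,\partial_{12}G]=-\mathbb E[\sin\Phi_1\sin\Phi_2\cos(\Phi_1+\Phi_2)]=\tfrac14.$$

The derivative of $\mathbb E z_1(t)^2$ at zero is thus $\mp\gamma_1^3/2$, so the populations differ for small $t>0$. ∎

### A.3 Proof of Theorem 4

**Budget.** Level $j$ uses at most $Ct_j^{-d}\eta_j^{-(r-d)}\le C\delta^{-r}2^{-(d-1/4)(J-j)}$ deployments. It therefore uses at most $CD\delta^{-r}2^{-(J-j)/4}$ samples. In total, the algorithm uses at most

$$C\delta^{-r}\text{ deployments and }CD\delta^{-r}\text{ samples.}\tag{6}$$

**Bias.** Let $\overline Q_f$ be (2) with every $\widetilde Q_q$ replaced by $Q_q$. We show that

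$$\sup_{f\in\mathcal F}\|\overline Q_f-Q_f\|\le C\Big(t_J+\sum_{j=0}^J\eta_j\Big)\le C\delta.\tag{7}$$

Fix $g\in\mathcal G$ and one agent, and suppress her label. Fix $j,i\ge1$, and write $F=f_{j,i-1}$, $\tilde F=f_{j,i}$ and $U_k=U_{j,k}$. On $U_k$, the two probes in (2) equal $F+e_k$ and $\tilde F+e_k$, with the same rounding error $e_k$, where $|e_k|\le\eta_j$. For $e\in\mathbb R$, put

$$\Delta(e)=g(T_{\tilde F+e})-g(T_{F+e}),\qquad\Delta_k(e)=1\{T_{F+e}\in U_k\}\,\Delta(e).$$

By Lemma 1(i), the probes can be replaced by $F+e_k$ and $\tilde F+e_k$ inside $\Pi_{j,k}$. By Lemma 1(ii), the centering terms then cancel. The agent's contribution to the term $(j,i,k)$ is therefore $\Delta_k(e_k)$. Lemma 1(ii) also gives

$$\sum_{k\in\Gamma_i\cap K_j}\Delta_k(0)=g(T_{\tilde F})-g(T_F).$$

We claim that $|\Delta_k(e_k)-\Delta_k(0)|\le C\eta_j$. By Lemma 1(iii), both $T_{F+e}$ and $\Delta(e)$ are $C$-Lipschitz in $e$. This proves the claim if the indicator has the same value at $0$ and $e_k$. Otherwise, $T_{F+e}\in\partial U_k$ for some intermediate $e$. That point lies in no cube of the class $\Gamma_i$, so $\Delta(e)=0$, and the claim follows again.

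Both $\Delta_k(e_k)$ and $\Delta_k(0)$ vanish unless $T_F$ is within $C\eta_j\le Ct_j$ of $U_k$. This happens for at most $C$ cubes. Hence the step $(j,i)$ contributes $g(T_{\tilde F})-g(T_F)$ up to an error $C\eta_j$.

The first term of (2) contributes $g(T_{f_{0,0}})$ up to an error $C\eta_0$. The sum telescopes to $g(T_{f_{J,S}})$, which is within $Ct_J$ of $g(T_f)$ by Lemmas 1(iii) and 2(a). Averaging over agents proves (7).

The same count of nearby cubes shows that, for all $f$, $j\ge0$ and $0\le i\le S$,

$$\sum_{k\in K_j}Q_{q_{j,i,k}}(U_{j,k}\times\mathcal Y)=\mathbb E\sum_{k\in K_j}1\{T_{f_{j,i}+e_k}\in U_{j,k}\}\le C.\tag{8}$$

**Sampling error.** Take $D=\delta^{-d}$. Fix $j$, $i$ and a parity class $\Gamma$. Sums over $k$ below run over $\Gamma\cap K_j$. Write $t=t_j$, $q_k=q_{j,i,k}$, $\nu_k=\widetilde Q_{q_k}-Q_{q_k}$, and

$$N_j=2^{(2d-1/2)(J-j)},\qquad\text{so that }n_j\ge N_jt^{-d}.$$

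Partition $U_{j,k}$ into $2^{ld}$ dyadic subcubes. Let $\mathcal C_{k,l}$ be the family of products of a subcube with a single label, and define

$$X_l=\sup_{f\in\mathcal F}\sum_k\sum_{E\in\mathcal C_{k,l}}|\nu_k(E)|.$$

This is a maximum over the assignment $(q_k)_k$ and over one sign for each $E$. By Lemma 2(d), there are at most $\exp(C2^{ld}t^{-d})$ choices.

For each choice, the signed sum is a sum of independent centered terms, one for each observation. The sets $E$ are disjoint, so each term is bounded by $2/n_j$, even when one deployment serves several cubes. By (8), the total variance is at most $C/n_j$. Bernstein's maximal inequality gives

$$\mathbb EX_l\le C(2^{ld}/N_j)^{1/2}\qquad\text{for }0\le l\le l_0:=\lfloor d^{-1}\log_2N_j\rfloor.\tag{9}$$

Extend $g\in\mathcal G$ to a function that is 1-Lipschitz in $z\in\mathbb R^d$. Let $g_l$ take, on each subcube of generation $l$, the value of $g$ at its center. Then $g_0=g(tk,y)$ on $U_{j,k}$. The difference $g_l-g_{l-1}$ is constant on each $E\in\mathcal C_{k,l}$ and bounded by $Ct2^{-l}$. Also $|g-g_{l_0}|\le Ct2^{-l_0}$, and (8) gives $\sum_k|\nu_k|(U_{j,k}\times\mathcal Y)\le X_0+C$. Therefore

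$$\sup_f\Big\|\sum_k\Pi_{j,k}\nu_k\Big\|\le Ct\sum_{l=1}^{l_0}2^{-l}X_l+Ct2^{-l_0}(X_0+C).$$

By (9) and $d\ge2$, the expectation of the right side is at most

$$Ct_jN_j^{-1/d}\log(2N_j)\le C\delta\,(1+J-j)\,2^{-3(J-j)/4}.$$

The uncentered first term of (2) adds at most $X_0$ at level $j=0$, and $\mathbb EX_0$ obeys the same bound. Each level of (2) contains at most $2S$ sums of the form just treated. Summing over $j$ and using (7) gives

$$\mathbb E\sup_{f\in\mathcal F}\|\widehat Q_f-Q_f\|\le C\delta.$$

Choose the largest $J$ for which (6) fits the budget $(m,n)$. Then $\delta\le C(m^{-1/r}+n^{-1/(d+r)})$. If no $J\ge0$ fits, this bound is of constant order and any fixed probability measure attains it.

**Lower bound.** Use the family of Appendix A.2, with types uniform on $\mathcal X$. Write $Q^\sigma$ for its distribution map. By (5), every function $\sum_x\pm(\varrho-|z-z_{x,v}|)_+$ belongs to $\mathcal G$. Testing against these functions and using Lemma 7(b) gives

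$$\|Q^\sigma_{A_v}-Q^{\sigma'}_{A_v}\|\ge\frac h{C|\mathcal X|}\,\#\{x:\sigma_{x,v}\ne\sigma'_{x,v}\}.$$

The law $Q^\sigma_{A_v}$ depends only on the column $\sigma_{\cdot,v}$. Given any estimator, let $\widehat\sigma_{\cdot,v}$ be a column whose law is nearest to $\widehat Q_{A_v}$. The triangle inequality and an average over $v$ give

$$\max_v\|\widehat Q_{A_v}-Q^\sigma_{A_v}\|\ge\frac hC\cdot\frac{\#\{(x,v):\widehat\sigma_{x,v}\ne\sigma_{x,v}\}}{|\mathcal X||\mathcal V|}.$$

Draw $\sigma$ uniformly at random. With each observation, also reveal the agent's type and the single bit given by Lemma 7(a). These determine the observation. At most $\min(n,m|\mathcal X|)$ distinct bits are revealed, and the others remain uniform given the transcript.

Take $h=\max(m^{-1/r},n^{-1/(d+r)})/C$ with $C$ large. Then $m\le|\mathcal V|/2$ or $n\le|\mathcal X||\mathcal V|/2$, so at least half of the bits stay hidden. The expected fraction of wrong bits is at least $\frac14$, and the expected error is at least $h/C$. ∎

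### A.4 Proof of Proposition 5

Put $c_0(z)=\frac{\lambda+\kappa}4|z|^2$. Take $K$ disjoint closed balls in $\mathcal Z\cap\{z_1<0\}$, and one ball, indexed by $0$, in $\mathcal Z\cap\{z_1>\frac14\}$. Let $\phi_0,\dots,\phi_K$ be translates of one nonzero smooth nonnegative bump, supported in the interiors of these balls. For $\sigma\in\{0,1\}^K$ and $1\le k\le K$, define

$$c_\sigma=c_0-\sum_{k=1}^K\sigma_k\phi_k\ \text{ on }\mathcal Z,\qquad f_k=c_0+2\phi_k+\tfrac52\phi_0.$$

If the bump is small enough, every $c_\sigma$ is a valid cost and every $f_k$ lies in $\mathcal F$.

Let the population consist of one agent with cost $c_\sigma$. Under $f_k$, she chooses ball $k$ if $\sigma_k=1$ and ball $0$ otherwise. The $2^K$ distribution maps are thus pairwise at least $\frac14$ apart.

Fix any continuous model. The lexicographically first maximizer on ball $k$ depends only on $\sigma_k$. The one on the complement of the $K$ open balls does not depend on $\sigma$. The response therefore takes at most $2K+1$ values as $\sigma$ varies.

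For a fixed random seed, a procedure consequently has at most $(2K+1)^m$ possible outputs. Each is at distance less than $\frac18$ from at most one of the maps. Choose $K$ with $(2K+1)^m\le2^{K-1}$. For uniform $\sigma$, the error is at least $\frac18$ with probability at least $\frac12$. ∎

### A.5 Proof of Theorem 6

**Upper bound.** Fix $f\in\mathcal F$ and $g\in\mathcal G$. The variable $\int g\,d(\widehat Q_f-\overline Q_f)$ is a sum of independent centered terms, one for each observation. An observation at level $j$ enters at most $2S$ terms of (2), each with weight at most $Ct_j/n_j$. By (8), level $j$ has variance at most $Ct_j^2/n_j$. For $d\ge3$,

$$\sum_j\frac{t_j^2}{n_j}\le\frac{\delta^2}D\sum_{l\ge0}2^{(5/2-d)l}\le\frac{C\delta^2}D,\qquad\max_j\frac{t_j}{n_j}\le\frac\delta D.\tag{10}$$

Bernstein's inequality with $x=D$, together with (7), gives

$$\mathbb P\Big(\Big|\int g\,d(\widehat Q_f-Q_f)\Big|>C\delta\Big)\le2e^{-D}.$$

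Take $D=\log(2N/\beta)$ and $\delta\asymp\varepsilon$ small enough. A union bound over the pairs $(f,\ell(f;\cdot))$ gives the accuracy, and (6) gives the budget.

For $d=2$, take $\eta_j=\delta/(J+1)$ and $n_j=\lceil D(J+1)4^{J-j}\rceil$. Then (7), (8) and the final bounds in (10) still hold. The budgets in (6) grow by a factor of at most $C(J+1)^3$.

**Lower bound.** In Appendix A.2, keep only the type $x=0$. Let $\sigma$ have a single nonzero entry, at a uniformly random $v^*\in\mathcal V$. Let $T^0_f$ be the unperturbed response, and put

$$\ell(f;z,y)=-\min\{1,|z-T_f^0|\},\qquad\mathcal H=\{A_v:v\in\mathcal V\}.$$

By Lemma 7(b), $\mathrm{PR}(A_{v^*})\le-h/C$, and every other model in $\mathcal H$ has risk zero. If $h$ is a sufficiently large multiple of $\varepsilon$, only $A_{v^*}$ is $\varepsilon$-optimal.

Fix the procedure's random seed and run it against $\sigma=0$. Through Lemma 7(a), its deployments involve at most $\min(m,n)$ indices, and its output names one more. If $v^*$ is none of these, the run against the true population is identical and fails. The success probability is therefore at most $(\min(m,n)+1)/|\mathcal V|$. Since $|\mathcal V|\asymp\varepsilon^{-r}$, the claim follows. ∎

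### A.6 Labels that respond to effort

Suppose that an agent who moves to $z$ draws her label from a personal law $\pi(\cdot\mid z)$ that is $L$-Lipschitz in total variation. Replace $\Pi_{j,k}$ in (2) by plain restriction to $U_{j,k}\times\mathcal Y$, and take $D=\delta^{-d-2}$.

The proof of (7) applies to each agent's $C$-Lipschitz function $z\mapsto\sum_yg(z,y)\pi(y\mid z)$. The bounds on the centered sampling errors remain valid. Removing the centering adds at most $X_0$ to each sum at level $j$. With the larger samples, the proof of (9) gives $\mathbb EX_0\le C\delta N_j^{-1/2}$, which sums over $j$ to at most $C\delta$.

Thus $C\delta^{-r}$ deployments and $C\delta^{-d-r-2}$ samples give expected uniform error at most $C\delta$. We do not claim that this sample bound is optimal.
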